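# ONE OVERESTIMATION LEMMA FOR GAUSSIAN PROCESS SAMPLING REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian process (GP) surrogates allow a Boltzmann distribution to be sampled while its energy is still being learned. A recent theorem bounds the regret of greedy, optimistic and posterior-sampling policies for this task, using a separate divergence estimate for each. We derive the whole theorem from one lemma: the KL divergence between two Gibbs distributions is controlled by how much each score exceeds the other under its own distribution. Optimism makes one of the two resulting terms vanish, posterior sampling gives them equal means, and for greedy sampling a change of measure suffices. The confidence bound is proved from scratch with a projection and a one-dimensional Gaussian integral. Every explicit constant of the original theorem is matched or improved, and the final-policy bound for posterior sampling loses its exponential dependence on the inverse temperature.

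## 1 INTRODUCTION

Suppose that a reward $f$, the negative of an energy, can be accessed only through costly noisy evaluations, and that we want samples from

$$p(dx)\propto e^{\eta f(x)}\mu(dx).$$

A learner can fit a GP to past evaluations and draw its next query from the Gibbs distribution of a score built from that fit. Its sampling regret is the accumulated KL divergence from the target, divided by $\eta$.

The main theorem of Anonymous (2027), which we call the source paper, treats three scores: the posterior mean (GP-PM), an upper confidence bound (GP-UCS) and a posterior draw (GP-TS²). It appears there as Theorem 1 and is made precise in Theorems 4–6 and Corollary 1. Its proof quotes a self-normalized concentration inequality in Hilbert space, estimates the divergence policy by policy, and reaches the final policies through a contraction theorem. We give a simpler proof that quotes no result on bandits or concentration.

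**Contributions.**

- We prove one lemma about two Gibbs distributions that serves all three policies and both directions of KL. Posterior sampling, previously the longest case, follows by exchanging two arguments.
- We obtain the confidence bound and the variance sum from the same Gram–Schmidt step, with no operator determinants, feature-space mixtures or maximal inequalities.
- We bound the final policy by comparing it directly with earlier ones. For GP-TS², this removes the factors $e^{\eta C}$ and $e^{2\eta C}$, where $C$ is the width of the reward range.

## 2 RELATED WORK

Apart from the source paper, the closest work is Pedramfar & Ravanbakhsh (2026). They reduce the cumulative regret of all three policies to confidence widths, using one divergence lemma for the frequentist policies and two more for posterior sampling. They already obtain matching forward- and reverse-KL bounds, so we claim no new cumulative rate. Greedy sampling is also analyzed by Wu et al. (2025) and Wang et al. (2026), through bounds on density ratios.

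Our lemma builds on an interpolation argument for errors of one sign. H. Zhao et al. (2025) use monotonicity along a path of Gibbs distributions under optimism; see also Hong et al. (2026, Lemma B.13). Q. Zhao et al. (2025) treat pessimism. Our addition is to split an arbitrary error into its positive and negative parts and move them to opposite ends of the path. We have not seen the resulting inequality elsewhere. The exchange of the true reward with a posterior draw is due to Russo & Van Roy (2014).

The GP facts that we reprove are known. The variance sum is from Srinivas et al. (2010). The confidence bound goes back to Abbasi-Yadkori et al. (2011) and Chowdhury & Gopalan (2017), and Whitehouse et al. (2023) prove it by finite-dimensional truncation. Our proof is a scalar form of the mixing arguments of Flynn & Reeb (2024) and Kirschner et al. (2025). It uses the standard device of absorbing noise into the kernel (Kanagawa et al., 2018), and its recursion is a form of the ridge regression identity of Zhdanov & Kalnishkan (2013). Bounding a last round by an average of earlier rounds is also familiar (Vakili et al., 2021; Wang et al., 2026), and the source paper does this for the integrated variance.

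## 3 METHOD

**Setup and objective.** Fix a probability space $(\mathcal X,\mu)$, an inverse temperature $\eta>0$ and a reward $f:\mathcal X\to[0,C]$. All functions and events are assumed measurable. For bounded $g$, let $S(g)$ be the probability measure proportional to $e^{\eta g}\mu$, and put

$$D(g,f)=\eta^{-1}D_{\mathrm{KL}}\big(S(g)\,\|\,S(f)\big).$$

In round $t$, the learner knows $H_t=(x_i,y_i)_{i<t}$. It chooses a score $g_t:\mathcal X\to[0,C]$, draws $x_t\sim S(g_t)$ and receives $y_t=f(x_t)+\varepsilon_t$. The regret of the round is $r_t=D(g_t,f)$ for reverse KL, or $r_t=D(f,g_t)$ for forward KL. **Every statement below holds for either choice.** We write $\mathrm{SRegret}(T)=\sum_{t\le T}r_t$.

**GP surrogate.** Fix $\lambda>0$ and a positive-semidefinite kernel $k$ with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_k$. With $K_t=[k(x_i,x_j)]_{i,j\le t}$ and $k_t(x)=(k(x_i,x))_{i\le t}$, define

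$$m_t(x)=k_t(x)^\top(K_t+\lambda I)^{-1}y_{1:t},\qquad s_t^2(x)=k(x,x)-k_t(x)^\top(K_t+\lambda I)^{-1}k_t(x).$$

For $B,R\ge0$ and $\delta\in(0,1)$, the information gain and confidence radius are

$$\gamma_t=\sup_{x_1,\dots,x_t}\tfrac12\log\det(I+\lambda^{-1}K_t),\qquad b_t=B+\frac R{\sqrt\lambda}\sqrt{2\big(\gamma_{t-1}+\log(1/\delta)\big)}.$$

Let $\Pi$ denote clipping to $[0,C]$, and set $L_t=\Pi(m_{t-1}-b_ts_{t-1})$ and $U_t=\Pi(m_{t-1}+b_ts_{t-1})$. The confidence condition at round $t$ is

$$\mathbb P\big(L_t\le f\le U_t\text{ on all of }\mathcal X\big)\ge1-\delta.\tag{1}$$

### 3.1 GIBBS POLICIES

**GP-PM** takes $g_t=\Pi(m_{t-1})$, and **GP-UCS** takes $g_t=U_t$. Both are studied in the *fixed-function model*, where $\|f\|_{\mathcal H_k}\le B$ and

$$\mathbb E[e^{z\varepsilon_t}\mid H_t,x_t]\le e^{z^2R^2/2}\qquad\text{for all }z\in\mathbb R.\tag{2}$$

We prove that (1) holds in this model.

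**GP-TS²** is studied in the *bounded Bayesian model*. Here $f$ is drawn from a prior on $[0,C]$-valued functions, and given $H_t$ the score $g_t$ is an independent copy of $f$. In this model (1) is a hypothesis. The source paper assumes its stronger, time-uniform version.

**Theorem 1** (Regret of the Gibbs policies; informal). *In these models, with $\delta=T^{-2}$,*

$$\mathbb E[\mathrm{SRegret}(T)]=\begin{cases}\widetilde O\big(\eta e^{\eta C}b_T^2\gamma_T\big)&\text{for GP-PM},\\[2pt] \widetilde O\big(\min\{b_T\sqrt{T\gamma_T},\ \eta b_T^2\gamma_T\}\big)&\text{for GP-UCS and GP-TS}^2.\end{cases}$$

*For fixed $\eta$ and $C$, each final policy $S(g_{T+1})$ has expected KL error $\widetilde O(b_{T+1}^2\gamma_T/T)$. For GP-TS², the hidden constant has no factor exponential in $\eta C$.*

Theorem 2 in Appendix A is the version with explicit constants.

### 3.2 THE OVERESTIMATION LEMMA

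For $j=1,2$, measure the amount by which $g$ overestimates $f$ by

$$O_j(g,f)=\int(g-f)_+^j\,dS(g).$$

**Lemma 1** (Overestimation). *For all bounded $f$ and $g$,*

$$D(g,f)+D(f,g)\le O_1(g,f)+O_1(f,g),\tag{3}$$

$$\max\{D(g,f),D(f,g)\}\le\frac\eta2\big(O_2(g,f)+O_2(f,g)\big).\tag{4}$$

The term $O_j(g_t,f)$ is an error at the learner's own query, so the information gain controls it for every policy. The three policies differ only in how they handle the mirror term $O_j(f,g_t)$.

## 4 DISCUSSION

**What is simpler.** For GP-TS², the source paper conditions two posterior draws on a confidence set and bounds their symmetrized divergence by second moments of the log density ratio. It then removes the normalizing constant with a secant-slope argument. The right side of (4) is symmetric and involves only the raw error, so none of these steps is needed. The same symmetry covers forward KL for every policy. Since expected regret is a sum over rounds, confidence is needed only one round at a time, and Markov's inequality supplies it.

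**Limitations.** For the reverse-KL bounds of GP-PM and GP-UCS taken alone, the source paper's Taylor estimates are already short. The saving is in the theorem as a whole. Our comparison with Pedramfar & Ravanbakhsh (2026) rests on the account of their proofs in their main text. Like the original, the theorem requires bounded scores and does not cover unclipped Gaussian paths. The source paper's one-step acquisition identity is an independent result and is not treated here.

## AI STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been machine-checked.

## REFERENCES

Yasin Abbasi-Yadkori, Dávid Pál, and Csaba Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

Anonymous. Gaussian processes for query-efficient Boltzmann sampling. Under review at *ICLR*, 2027.

Sayak Ray Chowdhury and Aditya Gopalan. On kernelized multi-armed bandits. In *ICML*, 2017.

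Hamish Flynn and David Reeb. Tighter confidence bounds for sequential kernel regression. arXiv:2403.12732, 2024.

Haoyang Hong, Zichen Wang, Quanquan Gu, and Huazheng Wang. Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053, 2026.

Motonobu Kanagawa, Philipp Hennig, Dino Sejdinovic, and Bharath K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

Johannes Kirschner, Andreas Krause, Michele Meziu, and Mojmir Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

Mohammad Pedramfar and Siamak Ravanbakhsh. The tilted sampling problem: Optimism, posterior sampling, and logarithmic regret. arXiv:2610.21908, 2026.

Daniel Russo and Benjamin Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4), 2014.

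Niranjan Srinivas, Andreas Krause, Sham Kakade, and Matthias Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *ICML*, 2010.

Sattar Vakili, Nacime Bouziani, Sepehr Jalali, Alberto Bernacchia, and Da-shan Shiu. Optimal order simple regret for Gaussian process bandits. In *NeurIPS*, 2021.

Zichen Wang, Haoyang Hong, and Huazheng Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.

Justin Whitehouse, Zhiwei Steven Wu, and Aaditya Ramdas. On the sublinear regret of GP-UCB. arXiv:2307.07539, 2023.

Di Wu, Chengshuai Shi, Jing Yang, and Cong Shen. Greedy sampling is provably efficient for RLHF. In *NeurIPS*, 2025.

Heyang Zhao, Chenlu Ye, Wei Xiong, Quanquan Gu, and Tong Zhang. Logarithmic regret for online KL-regularized reinforcement learning. In *ICML*, 2025.

Qingyue Zhao, Kaixuan Ji, Heyang Zhao, Tong Zhang, and Quanquan Gu. Towards a sharp analysis of offline policy learning for $f$-divergence-regularized contextual bandits. arXiv:2502.06051, 2025.

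Fedor Zhdanov and Yuri Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 473, 2013.

## A GP SAMPLING THEORY

We state the explicit bounds, prove Lemma 1 and the GP facts, and then apply them to each policy.

**Common notation.** Put $\Gamma_T=2\gamma_T/\log(1+\lambda^{-1})$, and assign constants to the policies as follows.

| Policy | $\kappa$ | $\rho$ | $n$ |
|---|---|---|---|
| GP-PM | $e^{\eta C}$ | $e^{2\eta C}$ | 1 |
| GP-UCS | 1 | $e^{2\eta C}$ | 1 |
| GP-TS² | 2 | 1 | 2 |

**Theorem 2** (Regret of the Gibbs policies). *If (1) holds for each $t\le T$, then*

$$\mathbb E[\mathrm{SRegret}(T)]\le\min\Big\{2b_T\sqrt{T\Gamma_T},\ 2\kappa\eta b_T^2\Gamma_T\Big\}+2nCT\delta.\tag{A.1}$$

*If (1) holds for $t=T+1$, then*

$$\mathbb E[r_{T+1}]\le\min\Big\{2b_{T+1}\sqrt{\rho\Gamma_T/T},\ 2\kappa\eta b_{T+1}^2\,\rho\Gamma_T/T\Big\}+2nC\delta.\tag{A.2}$$

*For GP-PM, the first entry of each minimum is omitted. In the fixed-function model, (1) holds for every $t$.*

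Bound (A.1) contains Theorems 4–6 of the source paper, and (A.2) contains its Corollary 1, with equal or smaller constants. Setting $\delta=T^{-2}$ gives Theorem 1.

**Gibbs distributions.**

*Proof of Lemma 1.* Let $h=g-f$, with positive and negative parts $h_+$ and $h_-$. For $u\in[0,1]$, put $p_u=S(f+uh)$ and $Z_u=\int e^{\eta(f+uh)}d\mu$. Then

$$D(f+uh,f)=u\,\mathbb E_{p_u}[h]-\eta^{-1}\log(Z_u/Z_0).\tag{A.3}$$

Take $u=1$ and add the same identity with $f$ and $g$ exchanged. This gives $D(g,f)+D(f,g)=\mathbb E_{p_1}[h]-\mathbb E_{p_0}[h]$, which implies (3).

For bounded $w$, differentiation gives $\frac d{du}\mathbb E_{p_u}[w]=\eta\,\mathrm{Cov}_{p_u}(w,h)$. A nondecreasing function of $h$ has nonnegative covariance with $h$. Hence $\mathbb E_{p_u}[h_+^2]$ is nondecreasing in $u$ and $\mathbb E_{p_u}[h_-^2]$ is nonincreasing, so

$$\mathrm{Var}_{p_u}(h)\le\mathbb E_{p_u}[h_+^2]+\mathbb E_{p_u}[h_-^2]\le\mathbb E_{p_1}[h_+^2]+\mathbb E_{p_0}[h_-^2]=O_2(g,f)+O_2(f,g).$$

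Since $(\log Z_u)'=\eta\,\mathbb E_{p_u}[h]$, the derivative of (A.3) is $\eta u\,\mathrm{Var}_{p_u}(h)$. Integrating over $[0,1]$ bounds $D(g,f)$ by the right side of (4), which is symmetric in $f$ and $g$. □

**Variance and confidence.**

**Lemma 2** (GP facts).

*(a) For every query sequence, $s_t\le s_{t-1}$ pointwise and $\sum_{t\le T}s_{t-1}^2(x_t)\le\Gamma_T$. The radii $b_t$ are nondecreasing.*

*(b) In the fixed-function model, (1) holds for every $t$.*

*Proof.* Work in $\mathcal H_k\oplus\ell^2$. Write $\varphi_x=k(x,\cdot)$, and let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. The vectors $z_i=\varphi_{x_i}+\sqrt\lambda\,e_i$ with $i\le t$ have Gram matrix $K_t+\lambda I$. The projection $P_t$ onto their orthogonal complement therefore satisfies, for every vector $F$,

$$\langle P_tF,P_t\varphi_x\rangle=\langle F,\varphi_x\rangle-k_t(x)^\top(K_t+\lambda I)^{-1}\big(\langle F,z_i\rangle\big)_{i\le t}.\tag{A.4}$$

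(a) Taking $F=\varphi_x$ shows that $s_t(x)=\|P_t\varphi_x\|$, which is at most 1 and nonincreasing in $t$. The $t$-th Gram–Schmidt vector is the orthogonal sum $P_{t-1}z_t=P_{t-1}\varphi_{x_t}+\sqrt\lambda\,e_t$. Its squared length is $\lambda c_t$, where $c_t=1+s_{t-1}^2(x_t)/\lambda$. The Gram determinant is the product of these squared lengths, so

$$c_1\cdots c_t=\det(I+\lambda^{-1}K_t)\le e^{2\gamma_t}.\tag{A.5}$$

Concavity gives $\log c_t\ge s_{t-1}^2(x_t)\log(1+\lambda^{-1})$, and summing proves the variance bound. Since $c_t\ge1$, both $\gamma_t$ and $b_t$ are nondecreasing.

(b) The vector $F_t=f+\lambda^{-1/2}\sum_{i\le t}\varepsilon_ie_i$ satisfies $\langle F_t,z_i\rangle=y_i$ for $i\le t$. With $Q_t=\|P_tF_t\|^2$, identity (A.4) gives

$$f(x)-m_t(x)=\langle P_tF_t,P_t\varphi_x\rangle,\qquad\text{so}\qquad|f-m_t|\le\sqrt{Q_t}\,s_t.\tag{A.6}$$

Put $d_t=f(x_t)-m_{t-1}(x_t)$. The vector $P_{t-1}F_t=P_{t-1}F_{t-1}+\lambda^{-1/2}\varepsilon_te_t$ has squared length $Q_{t-1}+\varepsilon_t^2/\lambda$, and its inner product with $P_{t-1}z_t$ is $d_t+\varepsilon_t$. Removing its component along $P_{t-1}z_t$ leaves $P_tF_t$. By Pythagoras,

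$$\lambda(Q_t-Q_{t-1})=\varepsilon_t^2-(d_t+\varepsilon_t)^2/c_t,\qquad Q_0\le B^2.$$

If $R=0$, the noise vanishes and $Q_t\le B^2=b_{t+1}^2$. Otherwise, integrating over an auxiliary scalar $\xi\sim\mathcal N(-d_t,R^2(c_t-1))$ gives

$$\mathbb E_\xi\exp\Big(\frac{2\xi\varepsilon_t-\xi^2}{2R^2}\Big)=e^{\varepsilon_t^2/(2R^2)}\,\mathbb E_\xi\, e^{-(\varepsilon_t-\xi)^2/(2R^2)}=c_t^{-1/2}\exp\Big(\frac{\lambda(Q_t-Q_{t-1})}{2R^2}\Big).$$

By Tonelli's theorem and (2) with $z=\xi/R^2$, the left side has mean at most 1 given $(H_t,x_t)$. The factors from earlier rounds are determined by $H_t$, so the product over rounds $1,\dots,t$ also has mean at most 1. By (A.5),

$$\mathbb E\exp\Big(\frac{\lambda(Q_t-B^2)}{2R^2}\Big)\le e^{\gamma_t}.$$

Markov's inequality now shows that, with probability at least $1-\delta$,

$$Q_t\le B^2+\frac{2R^2}\lambda\big(\gamma_t+\log(1/\delta)\big)\le b_{t+1}^2.$$

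Clipping is monotone and fixes $f$, so (A.6) gives (1) at round $t+1$, for every $t\ge0$. □

**Proof of Theorem 2.** Define

$$v_t=\mathbb E[s_{t-1}^2(x_t)]=\mathbb E\int s_{t-1}^2\,dS(g_t).$$

Fix a round at which (1) holds, and let $G$ be the event that both $f$ and $g_t$ lie between $L_t$ and $U_t$. The scores of GP-PM and GP-UCS always do, and the score of GP-TS² has the same law as $f$ given $H_t$. Thus $\mathbb P(G^c)\le n\delta$. Since $r_t\le2C$ by (3), the event $G^c$ contributes at most $2nC\delta$ to $\mathbb E[r_t]$.

On $G$ we have $|g_t-f|\le2b_ts_{t-1}$. Hence, using Cauchy–Schwarz when $j=1$,

$$\mathbb E[\mathbf 1_G\,O_j(g_t,f)]\le(2b_t\sqrt{v_t})^j,\qquad j=1,2.\tag{A.7}$$

Sections A.1–A.3 handle the mirror term and show that

$$\mathbb E[\mathbf 1_G\,r_t]\le\min\big\{2b_t\sqrt{v_t},\ 2\kappa\eta b_t^2v_t\big\},\tag{A.8}$$

with the first entry omitted for GP-PM.

### A.1 POSTERIOR-MEAN GP SAMPLING

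Write $h=g_t-f$, $q=S(g_t)$ and $M=\mathbb E_q[h^2]$. We claim that $O_2(f,g_t)\le3e^{\eta C}M$.

If $\eta^2M\ge1$, then $O_2(f,g_t)\le C^2\le(\eta C)^2M\le2e^{\eta C}M$. Otherwise $\eta\,\mathbb E_q[h]<1$, and Jensen's inequality gives

$$\frac{dS(f)}{dq}=\frac{e^{-\eta h}}{\mathbb E_q[e^{-\eta h}]}\le e^{\eta C+1},$$

which proves the claim.

Since $O_2(g_t,f)\le M$, inequality (4) yields $r_t\le2\eta e^{\eta C}M$. Clipping is 1-Lipschitz, so $g_t$ is within $b_ts_{t-1}$ of both $L_t$ and $U_t$. Therefore $\mathbb E[\mathbf 1_GM]\le b_t^2v_t$, which gives (A.8) with $\kappa=e^{\eta C}$.

### A.2 GP-UCS

On $G$ we have $f\le g_t$, so $O_j(f,g_t)=0$. Lemma 1 and (A.7) give (A.8) with $\kappa=1$.

### A.3 GP-TS²

Exchanging $f$ and $g_t$ preserves both the law of $(H_t,f,g_t)$ and the event $G$. After multiplication by $\mathbf 1_G$, the two directions of $D$ therefore have equal means, and so do $O_j(g_t,f)$ and $O_j(f,g_t)$. Lemma 1 becomes

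$$\mathbb E[\mathbf 1_G\,r_t]\le\min\big\{\mathbb E[\mathbf 1_G\,O_1(g_t,f)],\ \eta\,\mathbb E[\mathbf 1_G\,O_2(g_t,f)]\big\},$$

and (A.7) gives (A.8) with $\kappa=2$.

### A.4 CUMULATIVE AND SIMPLE REGRET

Lemma 2(a) gives $\sum_{t\le T}v_t\le\Gamma_T$, and hence $\sum_{t\le T}\sqrt{v_t}\le\sqrt{T\Gamma_T}$. Summing (A.8) with $b_t\le b_T$ and adding the failure terms proves (A.1).

For the final policy, we check that $v_{T+1}\le\rho v_t$ for every $t\le T$, using $s_T\le s_{t-1}$.

- For GP-PM and GP-UCS, every query distribution has $\mu$-density in $[e^{-\eta C},e^{\eta C}]$. Thus $S(g_{T+1})\le e^{2\eta C}S(g_t)$, and $v_{T+1}\le e^{2\eta C}v_t$.
- For GP-TS², the exchange in Section A.3 gives $v_t=\mathbb E\int s_{t-1}^2\,dS(f)$ for every $t$. The measure $S(f)$ is the same in all rounds, so $v_{T+1}\le v_t$.

Averaging over $t\le T$ yields $v_{T+1}\le\rho\Gamma_T/T$. Substituting this into (A.8) at round $T+1$ and adding the failure term proves (A.2). □
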